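# Near-Optimal Trade-offs Between Rounds and Queries for Ulam Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni and Nguyen showed that the edit distance $R$ between two non-repetitive strings of length $d$ (Ulam distance) can be approximated within a constant factor using $\tilde O(d/R+\sqrt d)$ adaptive queries. We determine how far the adaptivity can be reduced. For given thresholds $10^4a\le b\le d/160$, distinguishing distance at most $a$ from distance more than $b$ in $t$ rounds has query complexity
$$\tilde\Theta\big(d/b+\sqrt a\,(d/b)^{\theta_t}\big),\qquad \theta_1,\theta_2,\theta_3,\ldots=1,\ 1,\ \tfrac34,\ \tfrac23,\ \tfrac35,\ \tfrac47,\ \tfrac6{11},\ldots$$
Thus a second round saves at most logarithmic factors, while later rounds can save polynomial ones. For a large constant gap at distance $d^\gamma$, where $1/2\le\gamma<1$, reaching the Andoni–Nguyen bound takes $(2\pm o(1))\log\log d$ rounds. The lower bound holds for permutations and for edit distance on binary strings.

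## 1 Introduction

We write $\mathrm{ed}(A,B)$ for the least number of insertions, deletions and substitutions that turn a string $A$ into a string $B$. Its restriction to *non-repetitive* strings, in which no symbol occurs twice, is the Ulam distance. Andoni and Nguyen [AN10] proved that $\tilde\Theta(d/R+\sqrt d)$ queries are necessary and sufficient to approximate an Ulam distance $R$ within a constant factor, where $d$ is the length of the strings.

Their algorithm is highly sequential. It walks through about $d/R$ blocks, up to logarithmic factors, and uses the shift found in each block to decide where to look in the next. With the number of queries essentially settled, we ask how much of this waiting is necessary.

For integers $1\le a\le b\le d$, the *$(a,b)$-gap problem* is to answer CLOSE if $\mathrm{ed}(A,B)\le a$ and FAR if $\mathrm{ed}(A,B)>b$, with probability at least $2/3$. A *$t$-round* algorithm makes its queries in $t$ batches, each of which may depend on the answers to earlier batches. We count the total number of queries in the worst case. Set $\theta_1=1$ and, for $t\ge2$,
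$$W_t=2^{\lfloor t/2\rfloor}+2^{\lceil t/2\rceil}-2,\qquad \theta_t=\frac12+\frac1{W_t}.$$
Hidden factors below do not depend on $t$.

**Theorem 1.1 (Upper bound).** *Let $t\ge1$ and $10^4a\le b\le d$. There is a $t$-round algorithm for the $(a,b)$-gap problem on non-repetitive strings of length $d$ whose query complexity and running time are $\tilde O\big(d/b+\sqrt a\,(d/b)^{\theta_t}\big)$.*

**Theorem 1.2 (Lower bound).** *Let $t\ge1$ and $1\le a\le b\le d/160$. Every $t$-round algorithm for the $(a,b)$-gap problem on permutations of $[d]$ makes*
$$\Omega\Big(d/b+\sqrt{ad/b}+t^{-3}\sqrt a\,(d/b)^{\theta_t}\Big)$$
*queries. The same bound holds for edit distance on binary strings of length $d$.*

These bounds match up to logarithmic factors for every $t$. Indeed, $W_t\ge2^{t/2}$, so once $t\ge2\log\log d$ we have $(d/b)^{\theta_t}\le2\sqrt{d/b}$, and the middle term of Theorem 1.2 suffices.

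Earlier lower bounds treat the two extremes. For unrestricted algorithms, [AN10] strengthened a bound of [BEK+03], and their argument gives the first two terms of Theorem 1.2. For one round, Goldenberg, Kociumaka, Krauthgamer and Saha [GKKS22] proved a bound of $\Omega(d\sqrt a/b)$ for general edit distance. They matched it with a one-round algorithm when $b=a^c$ for a constant $c>1$. Adaptive algorithms beat that bound in some ranges [BCFN22, BCFK24].

To our knowledge, nothing beyond the unrestricted lower bound was known for any $t\ge2$. Theorem 1.2 shows in particular that the query complexity of [GKKS22] remains near-optimal among two-round algorithms. When $a,b=\Theta(\sqrt d)$, it raises the known bound of $d^{1/2}$ to $d^{3/4}$, $d^{5/8}$ and $d^{7/12}$ for two, three and four rounds.

On the algorithmic side, the bound of [AN10] improved the $\tilde O(d/\sqrt R)$ bound of [AIK09], and its approximation factor was later reduced to $1+\epsilon$ [NSS17]. Theorem 1.1 concerns a large constant factor or more. Rounds of queries in property testing were studied systematically by Canonne and Gur [CG17]. Ben-Eliezer and Canonne [BC18] gave a round hierarchy for a natural property, with exponents that do not match. Here the exponent is determined for every $t$.

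For a constant gap at distance $R$ and $t\ge2$, our bound reads $\tilde\Theta\big(d/R+\sqrt d\,(d/R)^{1/W_t}\big)$. Comparing this with $d/R+\sqrt d$, and using $W_t=\Theta(2^{t/2})$, gives the following.

**Corollary 1.1.** *Fix an integer $\alpha\ge10^4$ and a constant $0<\gamma<1$, and let $R=\lceil d^\gamma\rceil$. Consider the least number of rounds in which the $(R,\alpha R)$-gap problem for Ulam distance can be solved with $\tilde O(d/R+\sqrt d)$ queries.*

- *If $\gamma<1/2$, it is the least $t\ge2$ with $W_t\ge(2-2\gamma)/(1-2\gamma)$. This is $3$ for $\gamma\le1/3$, then $4$ up to $\gamma=2/5$, then $5$ up to $\gamma=4/9$, and so on.*
- *If $\gamma\ge1/2$, it is $(2\pm o(1))\log\log d$.*

### 1.1 Overview of techniques

Think of the strings as $K\approx d/b$ blocks. Finding a matching pair of symbols in a block costs about $\sqrt h$ queries when the block's shift is known to within $h$. In a close pair, the shift changes by a total of $O(a)$ along the string.

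**Lower bound.** As in [AN10], a far pair differs from a close pair in one hidden block, which we call the needle. We hide it under $t$ nested layers of random cyclic shifts, one for each round.

Here is the informal picture for three rounds and $q\sqrt a$ queries. Put $x=K/q$.

1. A global shift of order $a$ lets the first round find matches in only about $q$ places. It therefore misses stretches of about $x$ blocks.
2. We give $x^2$ such stretches an extra shift of order $a/x^2$ each. The second round has $\sqrt a/x$ queries per block, so it leaves about $x^3$ blocks unexplained.
3. The needle is one of these blocks and has a further shift of order $a$. The last round must spend $\sqrt a$ queries on every candidate.

Hence $q\gtrsim x^3$, or $q\gtrsim K^{3/4}$.

In general, the first half of the layers shift shorter and shorter stretches by decreasing amounts. The second half shift fewer and fewer single blocks by increasing amounts. Each half can hold out for about $\log\log K$ rounds. The algorithm will find many matches away from the needle, and we control what it learns from them by a hybrid argument over the layers.

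**Upper bound.** We maintain the maximal runs of blocks whose shift is still unknown. In each run we search for matches at all scales, using many narrow windows and few wide ones. If a long part of a run survives, then a wide search failed there. This certifies that the run contains a large share of the total change in shift, and we give its surviving parts a corresponding share of the next round's queries. A single product inequality shows that no run survives $t$ rounds.

To get the exact number of rounds, a search must also check for local edits without waiting to learn where its match is. We use a random descent through dyadic intervals that pauses when a search fails and resumes in a later round. Martingale arguments show that these pauses do not bias the sample.

## 2 Preliminaries and Notation

Logarithms are in base 2, and $\tilde O$ hides powers of $\log d$. For $w:\mathbb Z\to\mathbb R$ we write $w(Z)=\sum_{y\in Z}w(y)$.

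In Sections 3 and 4 we extend $A$ and $B$ to all integer positions, as in [AN10]. Each position outside $[d]$ receives a new symbol, the same in both strings. If $A[y]=B[z]$, we write $\pi(y)=z$ and call $D(y)=z-y$ the *displacement* of $y$. If $A[y]$ does not occur in $B$, every condition on $\pi(y)$ or $D(y)$ is taken to be false.

A *dyadic interval* is a set $\{(m-1)r+1,\ldots,mr\}$ with $r$ a power of two. For such an interval $I$, let $I^+$ be its union with its two neighbors of the same length.

**Fact 2.1 (Hoeffding).** *The mean of $N$ independent $\{0,1\}$-valued variables differs from its expectation by $\epsilon$ or more with probability at most $2e^{-2\epsilon^2N}$.*

## 3 Testing Ulam Distance in $t$ Rounds

This section proves Theorem 1.1, using a subroutine constructed in Section 4.

Let $T$ be the power of two with $b/8<T\le b/4$, and let $K=\lceil d/T\rceil=\Theta(d/b)$. *Block* $i$ is $X_i=\{(i-1)T+1,\ldots,iT\}$. Initially blocks $1,\ldots,K$ are *open*, and block $0$ is *closed* with *anchor* $c_0=0$.

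The subroutine Probe$(i,c,h)$ takes an open block $i$, an integer center $c$ and a radius $h\ge1$. It either *stalls*, leaving the block open, or *rejects*, or closes the block and returns an integer anchor $c_i$. A *schedule* makes at most $d^2$ probes, chooses each from the outcomes of earlier ones, and stops if one rejects. In the analysis, simultaneous probes of distinct blocks are regarded as made one after another.

**Lemma 3.1 (Probe).** *Probe$(i,c,h)$ makes $O(\sqrt h\log^2d)$ queries in a single batch and takes $\tilde O(\sqrt h)$ time. If $b\ge10^4a$, every schedule satisfies the following.*

1. *If $\mathrm{ed}(A,B)>b$, it closes all blocks with probability at most $1/3$.*
2. *If $\mathrm{ed}(A,B)\le a$, there is a function $w\ge0$, depending only on $A$ and $B$, with $w(\mathbb Z)\le2a$, such that both of the following hold with probability at least $2/3$. No probe rejects. No call Probe$(i,c_j,h)$ with $j<i$ closed and $h\ge w(X_j\cup\cdots\cup X_{i+1})$ stalls.*

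For $t=1$, call Probe$(i,0,2a)$ for all $i\in[K]$ and answer CLOSE if and only if all blocks close. By Lemma 3.1 this is correct and costs $\tilde O(K\sqrt a)$.

Now let $t\ge2$. We may assume $t\le\lceil2\log\log d\rceil$, since at that value already $K^{\theta_t}\le2\sqrt K$. A *run* is a maximal set of consecutive open blocks. Each run carries a *rate*. Let $\mathrm{low}(m)$ be the largest power of two dividing $m$.

> **Procedure RoundTest$(A,B,a,b,t)$**
>
> 1. Set $Q=K+\lceil2\sqrt a\,K^{\theta_t}\rceil$. Give the run $\{1,\ldots,K\}$ the rate $Q/K$.
> 2. Repeat $t$ times:
>    - (a) For every run $G=\{j+1,\ldots,j+\ell\}$, with rate $\beta$, and every $m\in[\ell]$, call Probe$\big(j+m,\ c_j,\ (2\beta\,\mathrm{low}(m))^2\big)$. Make all these calls in one round. If any rejects, return FAR.
>    - (b) Give each resulting run $G'\subseteq G$, of length $\ell'$, the rate $\beta'=Q\cdot\max\Big\{\dfrac1K,\ \dfrac{(\beta\ell')^2}{4a\ell}\Big\}$.
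>    - (c) If $\sum_{G'}\beta'\ell'>2Q$, return FAR.
> 3. Return CLOSE if all blocks are closed, and FAR otherwise.

*Figure 1: The tester with $t\ge2$ rounds.*

All rates are at least 1, and $\sum_{m\le\ell}\mathrm{low}(m)\le\ell(1+\log\ell)$. By step 2(c), each round therefore makes $O(Q\log^3d)$ queries. The rates are rationals of $O(2^t\log d)=\tilde O(1)$ bits, so the total time is $\tilde O(Q)$.

Far pairs are handled by part 1 of Lemma 3.1. Suppose then that $\mathrm{ed}(A,B)\le a$ and that the event in part 2 holds. We show that the answer is CLOSE.

For a run $G=\{j+1,\ldots,j+\ell\}$, put $V_G=w(X_j\cup\cdots\cup X_{j+\ell+1})$. Then $V_G\le2a$. At any one time each block contributes to at most two runs, so $\sum_GV_G\le4a$.

**Claim 3.1.** *In step 2(b), we have $(\beta\ell')^2<V_G$. Consequently, step 2(c) never returns FAR.*

*Proof.* Among any $\ell'$ consecutive positive integers there is an $m$ with $\mathrm{low}(m)>\ell'/2$. So some block of $G'$ stalled with radius greater than $(\beta\ell')^2$. By Lemma 3.1, that radius is less than $V_G$.

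The runs inside $G$ have total length at most $\ell$. Hence
$$\sum_{G'}\beta'\ell'\le Q+Q\sum_G\frac{V_G}{4a}\le2Q.\qquad\square$$

**Claim 3.2.** *No block is open after $t$ rounds.*

*Proof.* Otherwise there are runs $G_0\supseteq\cdots\supseteq G_t$, where $G_j$ is present after $j$ rounds. Let $\ell_j$ and $\beta_j$ be their lengths and rates, and put $n_j=Q/\beta_j$. Then $n_0=\ell_0=K$, $\ell_j\ge1$ and $n_j\le K$. Claim 3.1 and $V_G\le2a$ also give $n_j\ge1$.

With $q=Q/(2\sqrt a)$, step 2(b) yields
$$q^2\le\frac{n_j^2\,\ell_j}{n_{j+1}\,\ell_{j+1}^2}\qquad(0\le j<t).\tag{1}$$
Raise (1) to the power $\omega_j=2^{\min(j,\,t-1-j)}$ and multiply over $j$. These weights sum to $W_t$.

For $0<j<t$, the exponent of $n_j$ in the product is $2\omega_j-\omega_{j-1}\ge0$, and that of $\ell_j$ is $\omega_j-2\omega_{j-1}\le0$. The exponents of $n_t$ and $\ell_t$ are negative. Those of $n_0,\ldots,n_{t-1}$ sum to $2W_t-(W_t-1)=W_t+1$, and that of $\ell_0$ is 1. Therefore $q^{2W_t}\le K^{W_t+2}$, that is, $q\le K^{\theta_t}$. This contradicts the choice of $Q$. $\square$

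Theorem 1.1 now follows from Lemma 3.1.

## 4 Probing a Block

This section proves Lemma 3.1. All dyadic intervals here have length at most $T$.

### 4.1 A local characterization of Ulam distance

We use a density criterion in the spirit of [ACCL07, GJKK07, AIK09, AN10]. A dyadic interval $I$ is *coherent at* an integer $s$ if more than $3/4$ of the positions $y\in I^+$ satisfy $|D(y)-s|\le|I|/16$. A position $y$ is *steady* if $|D(y)|\le T/2$ and every dyadic interval containing $y$ is coherent at some integer.

**Lemma 4.1.** *If $\mathrm{ed}(A,B)>b$, then more than $b/2$ positions of $[d]$ are not steady.*

*Proof.* It suffices to show that $\pi$ is increasing on steady positions, since those in $[d]$ then give a common subsequence. Fix a witness $s(I)$ for each coherent interval $I$.

Suppose $I$, of length $r$, and its parent $I'$ are coherent. Fewer than $3r/4+6r/4$ of the $3r$ positions of $I^+\subseteq(I')^+$ violate either coherence condition. Some position satisfies both, so $|s(I)-s(I')|\le3r/16$.

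Suppose instead that $I$ and $I'$ are adjacent coherent intervals of length $r$. Then $I^+\cap(I')^+$ has $2r$ positions, and fewer than $3r/2$ violate either condition. So $|s(I)-s(I')|\le2r/16$.

If $y$ is steady, then $s(\{y\})=D(y)$. Summing over scales gives $|D(y)-s(I)|<3|I|/16$ for every dyadic $I\ni y$.

Now let $y<y'$ be steady. If $y'-y>T$, then $|D(y)-D(y')|\le T<y'-y$. Otherwise let $r$ be the least power of two with $r\ge y'-y$. The intervals of length $r$ containing $y$ and $y'$ are equal or adjacent, so $|D(y)-D(y')|\le8r/16<y'-y$. In both cases $\pi(y)<\pi(y')$. $\square$

Next suppose $\mathrm{ed}(A,B)\le a$. Let $S$ consist of the positions in $A$ of a fixed longest common subsequence, together with all positions outside $[d]$. Define $w(y)=1$ for $y\notin S$. For $y\in S$ with successor $y'$ in $S$, define $w(y)=\pi(y')-\pi(y)-1$. Thus $w$ counts the positions skipped in the two strings, and $w(\mathbb Z)\le2a$.

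Call a dyadic interval $I$ *heavy* if $w(I^+)>|I|/16$, and *light* otherwise. Let $U$ be the union of the heavy intervals. If $y\notin S$, then $\{y\}$ is heavy, so $y\in U$.

**Lemma 4.2.** *Suppose $\mathrm{ed}(A,B)\le a$.*

1. *For any interval $Z$, the displacements on $S\cap Z$ differ by at most $w(Z)$. In particular, $|D|\le2a\le T/2$ on $S$.*
2. *If $J$ is an interval of length $g$, then $\pi(S\cap J)$ meets at least $g-w(J)$ residue classes modulo $g$.*
3. *If $I$ is light and coherent at $s$, then $|D(y)-s|\le|I|/8$ for all $y\in S\cap I^+$.*
4. *$|U|\le192a$.*

*Proof.* (1) Between two positions of $S$, the displacement changes by the number of positions skipped in $B$ minus the number skipped in $A$. Also, $0\in S$ and $D(0)=0$.

(2) Let $x=|J\setminus S|$. The $g-x$ images lie in an interval of length at most $g+w(J)-x$. Discard those beyond its first $g$ positions. At least $g-w(J)$ remain, and their residues are distinct.

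(3) At least $47/48$ of $I^+$ lies in $S$. So some position of $S\cap I^+$ has displacement within $|I|/16$ of $s$. Now apply part 1.

(4) There are finitely many heavy intervals. Take a minimal subfamily of their sets $I^+$ that covers $U$. By minimality, no point lies in three of these sets. Summing over the subfamily gives $|U|\le\sum3|I|\le48\sum w(I^+)\le192a$. $\square$

### 4.2 The probe

Fix a center $c$ and a radius $h\ge1$. Let $g$ be the least power of two with $g\ge\sqrt h$. A *cell* is a dyadic interval of length $g$.

We use the familiar device of comparing consecutive positions with an arithmetic progression (cf. [BEK+03, GKKS22]). A *scan* of a cell $J$ with radius $h'$ picks a uniform residue $u$ modulo $g$. It reads $A$ on $J$, and reads $B[z]$ for all $z\equiv u$ in $J+[c-h',c+h']$. It *reports* exactly those $y\in J$ with
$$\pi(y)\equiv u\pmod g\quad\text{and}\quad|D(y)-c|\le h'.$$
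For $h'\le h+g$, a scan makes $O(\sqrt h)$ queries. Let $N=\lceil C\log d\rceil$ for a large constant $C$.

> **Procedure IntervalTest$(I)$**
>
> 1. Make $N$ independent scans with radius $h$, each of a uniformly random cell in $I^+$. A scan *supports* an integer $s$ if it reports some $y$ with $|D(y)-s|\le|I|/16$.
> 2. If some $s$ is supported by at least $4N/5$ scans, pass and return such an $s$. Otherwise fail.
>
> **Procedure CellTest$(J)$**
>
> 1. Read $A$ on $J^+$, and scan $J$ once with radius $h+g$. For each position $z$ that the scan reads in $B$, and each power of two $r<g$, read $B$ at $N$ independent uniform positions of $[z-3r,z+3r]$.
> 2. For each reported $y$ and each dyadic $I\ni y$ of length $r<g$, use the samples around $z=\pi(y)$ to estimate the fraction of $y'\in I^+$ with $|D(y')-D(y)|\le r/16$.
> 3. *Approve* a reported $y$ if $|D(y)|\le T/2$ and all its estimates are at least $4/5$.
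>
> **Procedure Probe$(i,c,h)$.** Block $i$ keeps a state $(I_i,s_i)$, initially $(X_i,0)$.
>
> 1. If $h\ge|I_i|$, replace $(c,h)$ by $(s_i,|I_i|)$. Compute $g$, which is at most $|I_i|$.
> 2. Pick a uniform cell $J\subseteq I_i$. In one batch, and with independent coins, make the queries of CellTest$(J)$ and of IntervalTest$(I)$ for every dyadic $I$ with $J\subseteq I\subseteq I_i$.
> 3. Examine the interval tests from longest to shortest. Suppose the first failure is at $I$. If $I\ne I_i$, set $I_i\leftarrow I$ and set $s_i$ to the value returned for the parent of $I$. Discard everything not yet examined, and stall.
> 4. If all interval tests pass, examine the cell test. If it approves some $y$, close the block with anchor $D(y)$. Otherwise reject.

*Figure 2: The probe and its two tests.*

Every $y'$ counted in step 2 of CellTest lies in $J^+$ and has $|\pi(y')-z|\le3r$. So we can recognize which samples are images of such positions. The estimate is the fraction of samples recognized, multiplied by $(6r+1)/(3r)$, and it is unbiased.

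No query of a probe depends on an answer within that probe, and there are $O(\sqrt h\log^2d)$ queries. Matches are found by sorting. Each scan supports a union of $O(\sqrt h)$ intervals of values $s$, so a best-supported value is found by sorting endpoints. This proves the complexity claims of Lemma 3.1.

Call an execution *accurate* if, in every examined test, each estimate and each fraction of scans supporting a value $s$ is less than $1/20$ from its expectation. Only $O(d)$ values of $s$ can be supported at all. By Fact 2.1 and a union bound, an execution is accurate with probability at least $0.99$.

**Lemma 4.3 (IntervalTest).** *In an accurate execution, the following hold for every examined interval test.*

1. *If IntervalTest$(I)$ returns $s$, then $I$ is coherent at $s$.*
2. *If $\mathrm{ed}(A,B)\le a$, $I$ is light, and $|D-c|\le h$ on $S\cap I^+$, then IntervalTest$(I)$ passes.*

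*Proof.* A scan reports any given $y\in I^+$ with probability at most $1/|I^+|$. So it supports $s$ with probability at most the fraction of $y\in I^+$ with $|D(y)-s|\le|I|/16$. If $s$ is returned, this probability exceeds $3/4$, which proves part 1.

For part 2, let $s$ be any displacement on $S\cap I^+$. By Lemma 4.2(1), a scan that reports a position of $S$ supports $s$. By Lemma 4.2(2), this happens with probability at least $1-w(I^+)/|I^+|\ge47/48$. $\square$

*Proof of Lemma 3.1.* Since unexamined choices are discarded, we may reveal the randomness in the following equivalent order. Each block has a *current interval*, initially the block itself. When the test of this interval passes and its length exceeds $g$, a fresh fair coin replaces it by one of its halves. When it passes and has length $g$, the cell test draws a fresh uniform residue $u$.

Each block undergoes at most one examined cell test. For any fixed function on positions, its average over a block's current interval is a martingale, whatever the schedule.

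*Part 1.* Before the cell test of block $i$, let $Z_i$ be the fraction of steady positions in its current interval. After the test of a cell $J$, let $Z_i$ be 1 if some steady $y\in J$ has $\pi(y)\equiv u\pmod g$, and 0 otherwise. The probability of the value 1 is at most the fraction of steady positions in $J$. Each step changes only one factor, so $Z=\prod_iZ_i$ is a nonnegative supermartingale. By Lemma 4.1, its initial value is at most $e^{-b/(2T)}\le e^{-2}$.

In an accurate execution, an approved position $y$ is steady. Indeed, the dyadic intervals containing $J$ have all passed a test, and are coherent by Lemma 4.3. The smaller ones containing $y$ are coherent at $D(y)$. So an accurate execution that closes all blocks ends with $Z=1$. All blocks therefore close with probability at most $e^{-2}+0.01<1/3$.

*Part 2.* Say that a block has an *accident* if either of the following occurs:

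- its current interval is ever heavy;
- the residue $u$ of its cell test is missed by $\pi(S\cap J)$, or is met by $\pi(U\cap J)$.

Put $f=w+\mathbf 1_U$. Stop the block's descent at its first heavy interval, just before its cell test, or at the end of the execution, whichever comes first. At that moment, the conditional probability of an accident is at most the average of $f$ over the current interval. For a heavy interval this holds because the average is at least 1. For a cell test it follows from Lemma 4.2(2). By optional stopping, some block has an accident with probability at most
$$\sum_i\frac{f(X_i)}T\le\frac{194a}T\le\frac{1552a}b<0.16.$$
Assume from now on that the execution is accurate and has no accident. This has probability more than $2/3$.

Consider a cell test. The cell $J$ is light and has just passed with some value $s$. Since $s$ was supported, $|s-c|\le h+g/16$. By Lemma 4.2(3), we have $|D-c|\le h+g$ on $S\cap J$.

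As there is no accident, the scan reports some $y\in S\cap J$, and every reported position lies outside $U$. Every dyadic interval containing $y$ is then light. By Lemma 4.2(1), each fraction estimated for $y$ is at least $47/48$, and $|D(y)|\le T/2$. So $y$ is approved. It follows that no probe rejects, and that every anchor $c_j$, including $c_0$, is the displacement of a position in $S\cap X_j$.

Finally, consider Probe$(i,c_j,h)$ with $j<i$ and $h\ge w(X_j\cup\cdots\cup X_{i+1})$. We check that $|D-c|\le h$ on $S\cap I_i^+$ after step 1.

- If step 1 makes no replacement, this follows from Lemma 4.2(1).
- If it does and $I_i=X_i$, then $(c,h)=(0,T)$, and $|D|\le T$ on $S$.
- Otherwise the parent of $I_i$ is light and coherent at $s_i$, and Lemma 4.2(3) applies.

Every examined interval is light, so it passes by Lemma 4.3(2). The probe does not stall. $\square$

## 5 Lower bound: Proof of Theorem 1.2

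A one-round algorithm is also a two-round algorithm, and $\theta_1=\theta_2$. We may therefore assume $t\ge2$.

Let $M=160b$, and now let $K$ be the largest power of two with $KM\le d$. Again $K=\Theta(d/b)$. Divide the first $KM$ positions into $K$ *leaves* of length $M$. The remaining positions are fixed by all permutations constructed below.

### 5.1 The hard distributions

Write $W=W_t$ and $q=K^{\theta_t}$. For $0\le j\le t$, define
$$\lambda_j=\max\Big\{0,\ \frac{W+2}{2^j}-2\Big\},\qquad n_j=K^{1-\lambda_{t-j}/W},$$
and let $L_j$ be the largest power of two not exceeding $K^{\lambda_j/W}$. Both $(L_j)$ and $(n_j)$ are non-increasing sequences from $K$ to 1. For $j<t$, put
$$m_j=\frac{n_{j+1}}{L_j},\qquad H_j=\Big\lceil\frac a{100t^2m_j}\Big\rceil.$$
Layer $j$ of the construction will rotate about $m_j$ stretches of $L_j$ leaves, each by less than $H_j$ positions.

**Lemma 5.1.** *For $0\le j<t$, we have $m_j\ge1$ and $L_{j+1}\sqrt{m_j}/n_j\le\sqrt2/q$.*

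*Proof.* Let $k=\lfloor t/2\rfloor$. If $t$ is even, then $W+2=2^{k+1}$ and $\lambda_k=0$. If $t$ is odd, then $W+2=3\cdot2^k$ and $\lambda_k=1$. In both cases $\lambda_j=0$ for $j>k$. So either one of $\lambda_j$ and $\lambda_{t-1-j}$ is zero, or both equal 1. Their sum is therefore at most $W$, which gives $m_j\ge1$.

Let $\Delta_j=\lambda_j-2\lambda_{j+1}$. It equals 2 for $j<k$, equals $\lambda_k$ for $j=k$, and equals 0 for $j>k$. Hence $\Delta_j+\Delta_{t-1-j}=2$. Allowing a factor 2 for the rounding of $L_j$, we get
$$\frac{L_{j+1}^2m_j}{n_j^2}\le2K^{-1-(\Delta_j+\Delta_{t-1-j})/W}=\frac2{q^2}.\qquad\square$$

For $0\le j\le t$, partition the leaves into *level-$j$ segments* of $L_j$ consecutive leaves. The segments form a tree, with one root at level 0 and the leaves at level $t$. Segments at different levels are different nodes, even when they contain the same positions.

Independently for each segment at each level $j<t$, do the following:

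- *mark* it with probability $n_{j+1}/n_j$;
- give it an independent uniform *offset* in $\{0,\ldots,H_j-1\}$.

A segment is *active* if it and all its ancestors are marked. Let $\rho_j$ rotate each active level-$j$ segment cyclically to the right by its offset, and fix all other positions. The marks and offsets thus define a permutation
$$\rho_0\circ\rho_1\circ\cdots\circ\rho_{t-1}.\tag{2}$$

Independently, choose a uniform leaf $P_t$, the *needle*, with ancestors $P_0,\ldots,P_{t-1}$. For $0\le r\le t$, let $\pi_r$ be the permutation (2) obtained after forcing $P_0,\ldots,P_{r-1}$ to be marked. Planting a path in this way is a standard device for branching processes (cf. [LPP95]). Finally, let $\tau$ exchange the two halves of the needle, and put $\pi_{t+1}=\pi_t\circ\tau$.

The *input defined by* a permutation $\pi$ consists of a uniformly random ordering $B$ of $[d]$ and the string $A[y]=B[\pi(y)]$. Let $(A,B)$ and $(A',B)$ be the inputs defined by $\pi_t$ and $\pi_{t+1}$.

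**Lemma 5.2.** *With probability at least $0.97$, we have $\mathrm{ed}(A,B)\le a$ and $\mathrm{ed}(A',B)>b$. This remains true if each symbol of $[d]$ is replaced throughout by an independent uniform bit.*

*Proof.* We first bound the expected number of active level-$j$ segments in $\pi_t$. The segment $P_j$ contributes $1\le m_j$. For $i<j$, there are at most $L_i/L_j$ segments whose last ancestor on the needle's path is $P_i$. Each is active with probability $n_{j+1}/n_{i+1}$, so together they contribute at most $m_j/m_i\le m_j$. The total is at most $tm_j$.

A rotation by $s$ costs at most $2s$ edits. Hence
$$\mathbb E\,\mathrm{ed}(A,B)\le\sum_{j<t}2(H_j-1)\,tm_j\le a/50.$$
By Markov's inequality, $\mathrm{ed}(A,B)\le a$ with probability at least $0.98$. Replacing symbols by bits cannot increase this distance.

By the triangle inequality, it remains to show that $\mathrm{ed}(A,A')>2b$ with probability at least $0.99$. The string $A'$ is $A$ with the halves of the needle exchanged. For permutations, a common subsequence cannot use symbols from both halves, so the distance is at least $M/2>2b$.

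For bits, let $F$ be the first quarter of the needle. The word $A'[F]$ consists of the $40b$ bits in the third quarter of the needle in $A$. Condition on all other bits of $A$. If $\mathrm{ed}(A,A')\le2b$, then $A'[F]$ is obtained by at most $2b$ edits from a substring of $A$ lying within distance $2b$ of $F$. All bits of that substring are fixed by the conditioning.

There are at most $4b+1$ choices for the start of the substring. The edit script has at most $42b$ steps. At most $2b$ of them are not copies, and each of these is a deletion, a flip, or an insertion of 0 or 1. So the number of possible words is at most
$$(4b+1)\sum_{i\le2b}\binom{42b}i4^i\le(4b+1)(84e)^{2b}\le2^{19b}.$$
Since $A'[F]$ is uniform, it is one of them with probability at most $2^{-21b}$. $\square$

### 5.2 Indistinguishability

Consider an algorithm for the gap problem with $t$ rounds and $Q$ queries. We may assume that $Q\le d$, and that both limits are enforced on every sequence of answers. If the algorithm is for binary strings, we run it on permutations by drawing the bits of Lemma 5.2 as part of its coins. In either case, its probabilities of answering CLOSE on the inputs defined by $\pi_t$ and $\pi_{t+1}$ differ by at least $1/3-0.06>1/4$.

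We couple all executions as follows. Draw the algorithm's coins and a uniformly random list of the $d$ symbols. Call position $y$ of $A$ and position $\pi(y)$ of $B$ *partners*. Process the queries in order, and answer each with the next unused symbol of the list. The exception is when that position or its partner has already been queried, in which case we repeat the earlier answer.

This gives the correct distribution of answers for every permutation $\pi$. It also defines an execution for a partial injection, under which some positions have no partner.

**Lemma 5.3.** *The executions on $\pi_t$ and $\pi_{t+1}$ differ with probability at most $\dfrac1{50}+\dfrac{150\,t^3Q}{q\sqrt a}$.*

*Proof.* The permutations $\pi_i,\ldots,\pi_{t+1}$ agree outside $P_i$. Let $\varphi_i$ be their common restriction to $[d]\setminus P_i$.

Let $E_i$ be the event that, for every $r\in\{i,\ldots,t+1\}$, the first $i$ rounds of the execution on $\pi_r$ query no pair of partners $(y,\pi_r(y))$ with $y\in P_i$. On $E_i$, all these executions receive the same answers in their first $i$ rounds as the execution on $\varphi_i$. The event $E_0$ always holds, and $E_t$ implies that the executions on $\pi_t$ and $\pi_{t+1}$ coincide. It therefore suffices to bound $\Pr[E_{i-1}\setminus E_i]$ for each $i\in[t]$.

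Fix $i$. Let $Y$ and $Z$ be the sets of positions queried in $A$ and in $B$ during the first $i$ rounds on $\varphi_{i-1}$. On $E_{i-1}$, these are also the queries of the first $i$ rounds on every $\pi_r$ with $r\ge i-1$.

Let $\sigma=\rho_0\circ\cdots\circ\rho_{i-2}$, which is the same for all these $r$ and is the identity if $i=1$. For a level-$i$ segment $P$, let $P^\to$ be the next child of its parent in cyclic order, possibly $P$ itself. Define
$$\mathrm{load}(P)=|Y\cap P|+|\sigma^{-1}(Z)\cap(P\cup P^\to)|,\qquad\Lambda=\frac{\sqrt{H_{i-1}}}{5t}.$$
We split according to whether $\mathrm{load}(P_i)\le\Lambda$.

*Small load.* Condition on all randomness except the offset $s$ of $P_{i-1}$. This fixes $\varphi_{i-1}$ and $\sigma$, and hence $Y$, $Z$ and the load.

For $r\ge i$ the segment $P_{i-1}$ is active. On $P_i$, the permutation $\pi_r$ therefore consists of a fixed permutation of $P_i$, followed by the rotation of $P_{i-1}$ by $s$, followed by $\sigma$.

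Since $H_{i-1}\le M$, a pair $(y,z)$ with $y\in P_i$ satisfies $\pi_r(y)=z$ for at most one value of $s$. It satisfies this for no value unless $\sigma^{-1}(z)\in P_i\cup P_i^\to$. If the load is at most $\Lambda$, there are at most $\Lambda^2/4$ such pairs in $Y\times Z$. A union bound over these pairs and at most $t+1$ values of $r$ gives
$$\Pr\big[E_{i-1}\setminus E_i,\ \mathrm{load}(P_i)\le\Lambda\big]\le\frac{(t+1)\Lambda^2}{4H_{i-1}}\le\frac1{50t}.\tag{3}$$

*Large load.* Define $\mathrm{load}_r(P)$ in the same way as $\mathrm{load}(P)$, but using the first $i$ rounds of the execution on $\pi_r$ and the map $\rho_0\circ\cdots\circ\rho_{i-2}$ belonging to $\pi_r$. On $E_{i-1}$, we have $\mathrm{load}(P_i)=\mathrm{load}_{i-1}(P_i)$. Also, $\sum_P\mathrm{load}_0(P)\le2Q$ always holds.

Given $P_i=P$, the marks and offsets of $\pi_{i-1}$ are distributed as those of $\pi_0$, conditioned on the ancestors of $P$ at levels $0,\ldots,i-2$ being marked. That event has probability $n_{i-1}/K$. Since $\Pr[P_i=P]=L_i/K$,
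$$\mathbb E\,\mathrm{load}_{i-1}(P_i)\le\frac{L_i}K\cdot\frac K{n_{i-1}}\sum_P\mathbb E\,\mathrm{load}_0(P)\le\frac{2QL_i}{n_{i-1}}.$$
Markov's inequality, the definition of $H_{i-1}$ and Lemma 5.1 now give
$$\Pr\big[E_{i-1},\ \mathrm{load}(P_i)>\Lambda\big]\le\frac{10tQL_i}{n_{i-1}\sqrt{H_{i-1}}}\le\frac{100t^2Q}{\sqrt a}\cdot\frac{L_i\sqrt{m_{i-1}}}{n_{i-1}}\le\frac{150t^2Q}{q\sqrt a}.\tag{4}$$
Summing (3) and (4) over $i\in[t]$ proves the lemma. $\square$

The two executions must differ with probability more than $1/4$. Lemma 5.3 therefore gives
$$Q\ge\frac{\sqrt a\,K^{\theta_t}}{1000\,t^3},$$
which is the third term of Theorem 1.2.

The first two terms do not use the limit on rounds. We include their proofs, which follow [AN10], to cover general $a$ and $b$. In both, we compare a permutation $\pi$ that always defines a close pair with $\pi\circ\tau$. The proof of Lemma 5.2 shows that the latter defines a far pair with probability at least $0.99$, also over bits. So again the executions must differ with probability more than $1/4$.

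First take $\pi$ to be the identity. The executions differ only if the one on $\pi$ queries the needle, which has probability at most $Q/K$. Hence $Q=\Omega(K)$.

Next let $\pi$ rotate every leaf by an independent uniform offset in $\{0,\ldots,H-1\}$, where $H=\lceil a/(2K)\rceil$. This costs at most $a$ edits. Put $\Lambda=\sqrt H/5$, and consider the execution on the restriction of $\pi$ to the complement of the needle. Its first $\lfloor\Lambda\rfloor$ queries to the needle, in either string, are independent of the needle's offset. They therefore contain partners under $\pi$ or $\pi\circ\tau$ with probability at most $2\Lambda^2/(4H)=1/50$.

The execution on $\pi$ is independent of the choice of needle, so it queries the needle more than $\Lambda$ times with probability at most $Q/(K\Lambda)$. If neither event occurs, the executions on $\pi$ and $\pi\circ\tau$ coincide. Hence $Q=\Omega(K\sqrt H)=\Omega(\sqrt{aK})$. This completes the proof of Theorem 1.2. $\square$
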